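# Homothetic tube MPC without online vertex enumeration: the factors 5/3 and √(3/2) and their conditional optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homothetic tube model predictive control (MPC) with multi-step predictors uses one block of constraints for every vertex of the tube. We determine how much conservatism is needed to obtain an online problem of polynomial size. For hyperbox parameter sets and any polytopic tube, we give a safe quadratic program (QP) that accepts every plan which the vertex formulation accepts after the parameter set is enlarged by the factor $5/3+\varepsilon$. For ellipsoidal parameter sets, a second-order cone program achieves $\sqrt{3/2}+\varepsilon$. The vertices are visited only offline. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no safe controller with a polynomial-time feasibility test can lower either constant, whatever the predictor length and the offline effort. This lower bound uses general polytopic tubes. For box-shaped tubes with hyperbox parameters, we prove the weaker conditional bound $1.15$ for a single tube constraint.

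## I. Introduction

Robust MPC must keep a system within its constraints for all parameters that identification has not excluded. Saccani, Ferrari-Trecate, Zeilinger and Köhler [1] achieve this by combining homothetic tubes [2] with multi-rate control based on multi-step predictors [3]. Their reformulation of the tube inclusion is exact, but its size is proportional to the number of tube vertices, which is already $2^{n_x}$ for a box. They leave this limitation to future work. Here we remove it from the online problem and determine the price of doing so.

*Related work.* The tubes in [4], [5] avoid tube vertices by enumerating parameter vertices, and [6] uses ellipsoidal tubes. Recent homothetic schemes still build on the vertex formulation [7]. To our knowledge, none of the cheaper schemes has a dimension-free bound on its loss relative to [1].

For hyperbox parameters, the tube inclusion is a robust sum of absolute values. Gorissen and den Hertog [8] survey exact formulations of exponential size and conservative decision rules for such constraints. If the tube is a cube and the nominal term is absent, semidefinite relaxations attain Grothendieck's constant, which exceeds $1.67$, for hyperboxes [9] and $\sqrt{\pi/2}$ for ellipsoids [10].

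Without the nominal term, the constraint is also a farthest-point query. Enclosing balls answer Euclidean queries within $\sqrt2$ [11], which gives the factor $2$ for $\ell_1$ through its squared-Euclidean embedding. As in [12], we measure conservatism by enlarging the uncertainty set.

*Contribution.* We obtain the factors $5/3+\varepsilon$ and $\sqrt{3/2}+\varepsilon$ for arbitrary polytopic tubes and nominal dynamics, using an offline search over the vertices (Theorem 1). The main idea is to combine a few selected vertices with the half-space description of the tube. Assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, we then show that both constants are optimal over this class of problems, even among controllers that use no tubes (Theorem 2).

*Notation.* The $k$-th entry of a vector $a$ is $a_k$ or $[a]_k$, and $\mathbf 1$ is a vector of ones. The symbol $\mathbb E_j$ denotes the average over $j$. The class P/poly consists of the problems decided by Boolean circuits of polynomial size. It models polynomial online time and memory after unlimited offline computation.

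## II. Problem formulation

Following [1], we describe a linear system over blocks of $p$ steps by

$$
\begin{bmatrix}X_{j+1}\\Y_j\end{bmatrix}=M(\theta)\begin{bmatrix}X_j\\U_j\end{bmatrix}+w_j,\qquad w_j\in\mathbb W_x\times\mathbb W_y. \tag{1}
$$

Here $X_j\in\mathbb R^{n_x}$ is the state at time $jp$, $U_j$ stacks $p$ inputs, and $Y_j$ stacks the $p-1$ intermediate states. States and inputs must remain in $\mathbb X$ and $\mathbb U$. All these sets are compact polytopes.

**Assumption 1.** We have $M(\theta)=M_0+\sum_{k=1}^{n_p}\theta_kM_k$. The true parameter lies in $\Theta$, which is the unit ball of the $\infty$-norm (hyperbox) or of the $2$-norm (ellipsoid).

**Remark 1.** An affine change of parameters brings any hyperbox or ellipsoid to this form. Hyperboxes are the sets delivered by the identification methods in [1, Rem. 1]. We write $\|\cdot\|$ for the dual norm, that is, $\|\cdot\|_1$ or $\|\cdot\|_2$, respectively.

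Fix a gain $K$, a scalar $\eta>0$ and a bounded polytope $\mathcal X_0=\{x\mid H_xx\le\mathbf 1\}$ with $q_x$ inequalities and $n_v$ vertices. A *plan* consists of inputs $V_l$ and sets $\mathcal T_l=z_l+\alpha_l\mathcal X_0$ with $\alpha_l\ge0$.

For $\kappa\ge1$, Problem $\mathcal P_\kappa$ minimizes the nominal quadratic cost of [1] subject to $X_j\in\mathcal T_0$, $\mathcal T_{N_p}\subseteq\eta\mathcal X_0$ and, for $0\le l<N_p$,

$$
\mathcal T_l\subseteq\mathbb X,\qquad K\mathcal T_l+V_l\subseteq\mathbb U^p, \tag{2}
$$

$$
M(\theta)\begin{bmatrix}x\\Kx+V_l\end{bmatrix}+w\in\mathcal T_{l+1}\times\mathbb X^{p-1}
\quad\forall x\in\mathcal T_l,\ \theta\in\kappa\Theta,\ w\in\mathbb W_x\times\mathbb W_y. \tag{3}
$$

Let $\mathcal F_\kappa$ be its set of feasible initial states. The scheme of [1] is $\mathcal P_1$.

**Assumption 2** (Terminal set for $\kappa$). Conditions (2) and (3) hold with $\mathcal T_l=\mathcal T_{l+1}=\eta\mathcal X_0$ and $V_l=0$.

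Only (3) requires vertices. Take one half-space of its right-hand side, with normal $h$, and set

$$
c^\top=h^\top M_0\begin{bmatrix}I\\K\end{bmatrix},\quad
[Ex]_k=h^\top M_k\begin{bmatrix}I\\K\end{bmatrix}x,\quad
y_k=h^\top M_k\begin{bmatrix}z_l\\Kz_l+V_l\end{bmatrix}.
$$

After maximizing over $\theta$ and $w$, this row of (3) becomes

$$
f_\kappa(y,\alpha):=\max_{x\in\mathcal X_0}\ \alpha c^\top x+\kappa\|y+\alpha Ex\|\ \le\ t. \tag{4}
$$

The data $c,E$ are known offline, whereas $y$, $\alpha=\alpha_l$ and $t$ are affine in the plan. A condition on $(y,\alpha,t)$ is a *$\kappa$-approximation* if it is implied by $f_\kappa\le t$ and implies $f_1\le t$.

**Problem 1.** Find the infimum of the factors $\kappa$ that admit $\kappa$-approximations of polynomial size.

## III. Homothetic MPC of polynomial online size

We treat hyperboxes in Sec. III-A and ellipsoids in Sec. III-B. The resulting controller is analyzed in Sec. III-C.

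### A. Hyperbox parameter sets

The constant $5/3=1/3+4/3$ comes from a scalar inequality.

**Lemma 1.** For $\xi^1,\dots,\xi^r\in\mathbb R$, let $d(\xi)=\frac1r\sum_s|\xi-\xi^s|$ and $\Delta=\frac1r\sum_sd(\xi^s)$. For every $\zeta\in\mathbb R$ there is $\pi\in[-\frac13,\frac13]$ such that

$$
|\xi-\zeta|\le\pi(\xi-\zeta)+\tfrac43\big(d(\xi)+d(\zeta)-\Delta\big)\qquad\forall\xi\in\mathbb R. \tag{5}
$$

*Proof.* Let $I_\xi$ be the indicator function of $[\xi,\infty)$ and let $F=\frac1r\sum_sI_{\xi^s}$. Since $|\xi-\xi'|=\int|I_\xi-I_{\xi'}|$, we have

$$
d(\xi)=\int\big[(I_\xi-F)^2+F(1-F)\big],\qquad \Delta=2\int F(1-F).
$$

Therefore

$$
g(\xi):=d(\xi)+d(\zeta)-\Delta=\int\big[(I_\xi-F)^2+(I_\zeta-F)^2\big]\ge0.
$$

Between $\xi$ and $\zeta$, the integrand is $F^2+(1-F)^2\ge\frac12$. Hence both numbers

$$
\rho_\pm=\min\Big\{1,\ \inf_{A>0}g(\zeta\pm A)/A\Big\}
$$

lie in $[\frac12,1]$.

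We claim that $\rho_++\rho_-\ge\frac32$. This is clear if either number equals $1$. Otherwise take any $A,B>0$ and keep only the integrals over $[\zeta-A,\zeta+B]$:

$$
\begin{aligned}
\frac{g(\zeta-A)}A+\frac{g(\zeta+B)}B\ \ge\ &\int_{\zeta-A}^{\zeta}\Big[\Big(\frac1A+\frac2B\Big)F^2+\frac{(1-F)^2}A\Big]\\
&+\int_{\zeta}^{\zeta+B}\Big[\frac{F^2}B+\Big(\frac1B+\frac2A\Big)(1-F)^2\Big].
\end{aligned}
$$

For $a,b>0$ we have $aF^2+b(1-F)^2\ge ab/(a+b)$. The right-hand side is therefore at least

$$
\frac{2A+B}{2(A+B)}+\frac{A+2B}{2(A+B)}=\frac32,
$$

which proves the claim.

Set $\pi=1-\frac43\rho_+\in[-\frac13,\frac13]$. Then $\pi+\frac43\rho_+=1$ and $-\pi+\frac43\rho_-\ge1$. These relations give (5) for $\xi\ge\zeta$ and $\xi<\zeta$, respectively. ∎

For an integer $r\ge2$, put

$$
\kappa=\frac53+\frac8{3r},\qquad\lambda=\frac{1+2/r}{\kappa}.
$$

Offline, choose vertices $x^1,\dots,x^r$ of $\mathcal X_0$, with repetitions allowed, such that no exchange of a single vertex increases

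$$
\lambda\sum_sc^\top x^s+\frac1{r-1}\sum_{s<s'}\|E(x^s-x^{s'})\|_1. \tag{6}
$$

This is the local search used for max-sum diversification [13]. Let $d_k,\Delta_k$ be the quantities of Lemma 1 for the points $\xi_k^s=[Ex^s]_k$, and compute

$$
\beta=\max_{x\in\mathcal X_0}\ \lambda c^\top x+\sum_kd_k([Ex]_k). \tag{7}
$$

Online, we bound each absolute value by a piecewise linear decision rule, in the spirit of [14]. With new variables $a,\pi\in\mathbb R^{n_p}$, $\gamma\in\mathbb R$ and $\mu\in\mathbb R^{q_x}_{\ge0}$, we impose the linear constraints

$$
|y_k+\alpha\xi_k^s|\le a_k+\pi_k\xi_k^s+\gamma d_k(\xi_k^s),\qquad|\pi_k|\le\gamma-\alpha\qquad\forall k,s, \tag{8a}
$$

$$
H_x^\top\mu=(\alpha-\gamma\lambda)c+E^\top\pi,\qquad\mathbf 1^\top a+\gamma\beta+\mathbf 1^\top\mu\le t. \tag{8b}
$$

**Proposition 1.** For a hyperbox, solvability of (8) is a $\big(\frac53+\frac8{3r}\big)$-approximation.

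*Proof. Safety:* Suppose that (8) holds, and consider the function

$$
\xi\mapsto a_k+\pi_k\xi+\gamma d_k(\xi)-|y_k+\alpha\xi|.
$$

It is nonnegative at the points $\xi_k^s$ and concave between consecutive ones. Beyond the extreme points, its outward slope is at least $\gamma-|\pi_k|-\alpha\ge0$. It is thus nonnegative on $\mathbb R$. Since $\gamma\ge0$, every $x\in\mathcal X_0$ satisfies

$$
\alpha c^\top x+\|y+\alpha Ex\|_1\le\mathbf 1^\top a+\gamma\Big(\lambda c^\top x+\sum_kd_k([Ex]_k)\Big)+\mu^\top H_xx\le t.
$$

*Conservatism:* Suppose that $f_\kappa(y,\alpha)\le t$. If $\alpha=0$, take $a_k=|y_k|$ and set the other variables to zero. Otherwise we may assume $\alpha=1$ by homogeneity. Write

$$
\bar c=\frac1r\sum_sc^\top x^s,\qquad \bar d=\frac1r\sum_s\|y+Ex^s\|_1,\qquad\Delta=\sum_k\Delta_k.
$$

Replacing $x^s$ by a vertex that attains (7) does not increase (6). Averaging these $r$ inequalities gives $\beta\le\lambda\bar c+\frac r{r-1}\Delta$. The triangle inequality gives

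$$
\Delta=\frac1{r^2}\sum_{s\ne s'}\|E(x^s-x^{s'})\|_1\le\frac{2(r-1)}r\,\bar d.
$$

Together these yield

$$
\bar d+\beta-\Delta\le\lambda\bar c+(1+2/r)\bar d=\lambda(\bar c+\kappa\bar d)\le\lambda f_\kappa. \tag{9}
$$

Let $\pi_k$ be the slope from Lemma 1 for $\zeta=-y_k$, and set

$$
\gamma=\tfrac43,\qquad a_k=\pi_ky_k+\tfrac43\big(d_k(-y_k)-\Delta_k\big).
$$

Then (8a) holds. Note that $1-\frac43\lambda=\frac1{3\kappa}$. By linear programming duality, some $\mu\ge0$ satisfies the equality in (8b) and

$$
\mathbf 1^\top a+\gamma\beta+\mathbf 1^\top\mu=\frac43(\bar d+\beta-\Delta)+\max_{x\in\mathcal X_0}\Big[\frac{c^\top x}{3\kappa}+\pi^\top(y+Ex)\Big].
$$

By (9) and $\|\pi\|_\infty\le\frac13$, this is at most $\big(\frac43\lambda+\frac1{3\kappa}\big)f_\kappa=f_\kappa\le t$. ∎

### B. Ellipsoidal parameter sets

Fix $\varepsilon>0$. Let $\hat c=\max_{x\in\mathcal X_0}c^\top x$, and call $\hat c-c^\top x$ the *deficit* of $x$. Let $\delta_{\min}$ and $\delta_{\max}$ be the smallest and largest positive vertex deficits. We use the levels $\delta_0=0$ and $\delta_i=(1+\varepsilon)^{i-1}\delta_{\min}$, $i\ge1$, up to the first level that is at least $\delta_{\max}$. If $c=0$, only $\delta_0$ is used.

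Let $\mathcal X^i$ consist of the points of $\mathcal X_0$ with deficit at most $\delta_i$. Let $m_i$ and $R_i$ be the center and radius of the smallest Euclidean ball containing $E\mathcal X^i$, and put $h_i(v)=\max_{x\in\mathcal X^i}v^\top(Ex-m_i)$. For each level, we require a vector $v$ such that

$$
\alpha\Big(\hat c-\frac{\delta_i}{1+\varepsilon}\Big)+\Psi_i(v)\le t, \tag{10}
$$

where

$$
\Psi_i(v)=\|y+\alpha m_i-R_iv\|_2+\frac{3\alpha R_i+2h_i(v)+R_i\|v\|_2^2/\alpha}{\sqrt8}.
$$

For $\alpha=0$ we take $v=0$ and read $0/0$ as $0$. After dualizing $h_i$, condition (10) consists of linear constraints and two second-order cones.

**Proposition 2.** For an ellipsoid, solvability of (10) at all levels is a $(1+\varepsilon)\sqrt{3/2}$-approximation.

*Proof.* For $\alpha=0$, the condition is $f_1\le t$. By homogeneity, it remains to consider $\alpha=1$. Let $D_i=\max_{x\in\mathcal X^i}\|y+Ex\|_2$. We first show that

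$$
D_i\le\min_v\Psi_i(v)\le\sqrt{3/2}\,D_i. \tag{11}
$$

This is trivial if $R_i=0$. Otherwise drop the index, and let $\xi=Ex-m$ with $x\in\mathcal X^i$. Then

$$
\|\xi+Rv\|_2\le\frac{2R^2+\|\xi+Rv\|_2^2}{\sqrt8R}\le\frac{3R+2h(v)+R\|v\|_2^2}{\sqrt8},
$$

and the triangle inequality gives the left side of (11).

For the right side, scale $E$ and $y$ so that $R=\sqrt3$. Write $y+m=\nu e$ with $\nu\ge0$ and $\|e\|_2=1$, and let $s=h(e)$. Projection onto $e$ gives $D\ge\nu+s$. As in [11], the center $m$ is a convex combination of points of $E\mathcal X^i$ at distance $R$ from it. One of these points has $e^\top\xi\ge0$, so $D^2\ge3+\nu^2\ge(3+\nu)^2/4$.

If $\nu\le3$, the choice $Rv=\nu e$ gives

$$
2\sqrt6\,\Psi=2\nu(\nu+s)+(3-\nu)(3+\nu)\le2\nu D+2(3-\nu)D=6D.
$$

If $\nu>3$, the choice $Rv=3e$ gives

$$
2\sqrt6\,\Psi=2\sqrt6(\nu-3)+18+6s\le6(\nu+s)\le6D.
$$

This proves (11).

*Safety:* The value $f_1$ is attained at a vertex, whose deficit lies in some interval $[\delta_i/(1+\varepsilon),\delta_i]$. Hence (10) and (11) imply $f_1\le t$.

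*Conservatism:* Let $\kappa=(1+\varepsilon)\sqrt{3/2}$. We have $f_\kappa\ge\hat c$ and $f_\kappa\ge\hat c-\delta_i+\kappa D_i$. By (11), the left side of (10) can be made at most $\hat c+(f_\kappa-\hat c)/(1+\varepsilon)\le f_\kappa$. ∎

**Remark 2.** In the certificate just constructed, $\|v\|_2\le\sqrt3$ and every term of $\Psi_i$ is $O(D_i)$. Polyhedral inner approximations of the two cones [15] therefore give linear constraints of polynomial size, at a further factor $1+O(\varepsilon)$.

### C. MPC algorithm and theoretical analysis

Let $\mathcal P_{\rm red}$ be obtained from $\mathcal P_1$ by replacing every row of (3) with (8) or (10). Denote its feasible set of initial states by $\mathcal F_{\rm red}$. The controller solves $\mathcal P_{\rm red}$ every $p$ steps and applies $U_j=KX_j+V_0^\star$.

**Theorem 1.** Let Assumption 1 hold. Put $\kappa=\frac53+\frac8{3r}$ for a hyperbox and $\kappa=(1+\varepsilon)\sqrt{3/2}$ for an ellipsoid. Then the feasible sets and optimal costs satisfy

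$$
\mathcal F_\kappa\subseteq\mathcal F_{\rm red}\subseteq\mathcal F_1,\qquad J_1^\star\le J_{\rm red}^\star\le J_\kappa^\star.
$$

If Assumption 2 also holds for $\kappa$ and $X_0\in\mathcal F_{\rm red}$, then $\mathcal P_{\rm red}$ remains feasible and the closed loop satisfies the constraints at all times.

*Proof. Comparison:* By Propositions 1 and 2, a plan feasible for $\mathcal P_\kappa$ is feasible for $\mathcal P_{\rm red}$, and a plan feasible for $\mathcal P_{\rm red}$ is feasible for $\mathcal P_1$. The three problems have the same cost.

*Recursive feasibility:* Feasibility for $\mathcal P_1$ gives $X_{j+1}\in\mathcal T_1$. Shift the plan and its auxiliary variables, and append the input $V=0$ and the set $\eta\mathcal X_0$. Since $\mathcal T_{N_p}\subseteq\eta\mathcal X_0$, Assumption 2 shows that the new stage satisfies (2), and (3) for $\kappa\Theta$. It therefore satisfies (8) or (10).

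*Constraint satisfaction:* This follows from (2) and (3) for $\Theta$ at $l=0$. ∎

## IV. Optimality of the constants

Let $\kappa^\star=5/3$ for hyperboxes and $\kappa^\star=\sqrt{3/2}$ for ellipsoids. In Sec. IV-A we construct a fixed polytope whose farthest-point queries encode satisfiability. We embed it in a plant in Sec. IV-B and consider box-shaped tubes in Sec. IV-C.

We use the following theorem of Austrin, Brown-Cohen and Håstad [16] on universal factor graphs, a notion due to Feige and Jozeph [17].

> For every fixed $\varepsilon_0>0$, there is a polynomial-time map from 3-CNF formulas $\varphi$ of size $n$ to systems of equations $\chi_j(\sigma)=b_j$ in variables $\sigma_i\in\{\pm1\}$. Each $\chi_j$ is a product of three variables. The left-hand sides depend only on $n$, so that only the signs $b_j$ depend on $\varphi$. The value $\operatorname{val}(b)=\max_\sigma\mathbb E_j\,b_j\chi_j(\sigma)$ is at least $1-\varepsilon_0$ if $\varphi$ is satisfiable and at most $\varepsilon_0$ otherwise.

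### A. A hard tube cross-section

**Lemma 2.** Fix either norm and $\kappa'<\kappa^\star$. There are bounded polytopes $\mathbb W=\{\omega\mid H\omega\le\mathbf 1\}$ and matrices $E$, depending only on $n$ and of polynomial bit length, and a polynomial-time map $\varphi\mapsto v_\varphi$ such that $D(v)=\max_{\omega\in\mathbb W}\|v+E\omega\|$ satisfies:

1. $D(0)\le1$;
2. $D(v_\varphi)\le1$ if $\varphi$ is unsatisfiable;
3. $D(v_\varphi)\ge\kappa'$ if $\varphi$ is satisfiable.

*Proof. The polytope:* Fix a large integer $L$. Replace the system of equations by $L^2$ disjoint copies, which preserves its value. We take the Sherali–Adams polytope [18], with one coordinate $\omega_T$ for every nonempty set $T$ of at most $L+3$ variables. Its inequalities are

$$
2^{-|S|}\Big(1+\sum_{\emptyset\ne T\subseteq S}\omega_T\prod_{i\in T}a_i\Big)\ge0,\qquad|S|\le L+3,\quad a\in\{\pm1\}^S.
$$

The left-hand sides form a probability distribution for $\sigma_S$, and these distributions agree on intersections. In particular, $|\omega_T|\le1$. Every assignment $\sigma$ gives a point of $\mathbb W$ whose distributions are point masses.

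A *random index* is a uniformly chosen position in a uniformly chosen equation. Draw $\ell$ uniformly from $\{0,\dots,L-1\}$, and let $S$ be the set of variables at $\ell$ independent random indices. For $\omega\in\mathbb W$, use the local distributions to define

$$
P_a=\Pr[\sigma_S=a],\qquad m_{j,a}=\mathbb E[\chi_j\mid\sigma_S=a],\qquad g_a=\mathbb E_j\,b_jm_{j,a}.
$$

Terms with $P_a=0$ are omitted. Both $P_a$ and $P_am_{j,a}$ are affine in $\omega$.

*Conditioning:* We adapt the rounding by conditioning of [19], using collision probability as the potential. We claim that, if $\varphi$ is unsatisfiable,

$$
\mathbb E_S\sum_aP_a^2\max\{g_a,0\}\le\varepsilon_1:=\varepsilon_0+6/L. \tag{12}
$$

Given $\sigma_S=a$, round each variable to its more likely value. Let $e_{i,a}\le\frac12$ be the conditional probability that variable $i$ differs from its rounded value. The rounded assignment has value at most $\varepsilon_0$. A union bound over the three positions of each equation gives $g_a\le\varepsilon_0+6\,\mathbb E_ie_{i,a}$, where $i$ is the variable at a random index.

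Let $C_\ell\in[0,1]$ be the expectation of $\sum_aP_a^2$ given $\ell$. Drawing one more index gives

$$
C_\ell-C_{\ell+1}=\mathbb E_{S\mid\ell}\sum_aP_a^2\,\mathbb E_i\,2e_{i,a}(1-e_{i,a})\ge\mathbb E_{S\mid\ell}\sum_aP_a^2\,\mathbb E_ie_{i,a}.
$$

The average of the left side over $\ell$ is at most $1/L$. This proves (12).

*The 1-norm:* Fix an integer $q\ge4$. Let $Z_a$, $a\in\{\pm1\}^S$, be independent, equal to $q$ with probability $1/q$ and zero otherwise. Put

$$
\psi_{j,S,Z}(\omega)=\sum_aP_am_{j,a}(1-Z_a/2).
$$

The vector $v_\varphi+E\omega$ has one coordinate for each triple $(j,S,Z)$, with $j$ uniform and independent of $(S,Z)$. This coordinate is $b_j+\psi_{j,S,Z}(\omega)$, multiplied by the probability of the triple. There are polynomially many coordinates, and $E$ does not depend on $b$.

At an assignment, each satisfied equation contributes $\mathbb E|2-Z_a/2|=\frac52-\frac4q$. Thus a satisfiable $\varphi$ has

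$$
D(v_\varphi)\ge(1-\varepsilon_0/2)(5/2-4/q).
$$

Now let $\varphi$ be unsatisfiable, and call $a$ *heavy* if $P_a\ge\tau$ and *light* otherwise. In the expression

$$
b_j+\psi_{j,S,Z}=\sum_aP_a\big[b_j+m_{j,a}(1-Z_a/2)\big],
$$

a heavy term has expected absolute value at most $P_a(|b_j+m_{j,a}|+\frac12)=P_a(\frac32+b_jm_{j,a})$. The light terms sum to

$$
\sum_{\rm light}P_a(b_j+m_{j,a}/2)-\frac12\sum_{\rm light}P_am_{j,a}(Z_a-1).
$$

The first sum has absolute value at most $\frac32\sum_{\rm light}P_a$. The second sum has mean zero and variance at most $q\tau$. Averaging over $j$ and $S$ and using (12), we get

$$
D(v_\varphi)\le\frac32+\frac{\sqrt{q\tau}}2+\frac{\varepsilon_1}\tau.
$$

Next, $\mathbb E_Z|\psi_{j,S,Z}(\omega)|\le\frac32$ for every $\omega\in\mathbb W$. Also, $\psi_{j,S,Z}(0)=0$ unless $S$ meets the copy containing equation $j$, which has probability at most $1/L$. Since $E\omega$ is the weighted difference $\psi(\omega)-\psi(0)$, we have $D(0)\le\frac32(1+1/L)$.

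Choose $q$ large, then $\tau$ small, and then $\varepsilon_0$ and $1/L$ small. The lower bound approaches $\frac52$ and both upper bounds approach $\frac32$. Rescaling proves the lemma for this norm.

*The 2-norm:* Take the coordinates $b_j+\mathbb E[\chi_j]$ for each $j$ and $P_a$ for each $(S,a)$, weighted so that

$$
\|v_\varphi+E\omega\|_2^2=\mathbb E_j\big(b_j+\mathbb E[\chi_j]\big)^2+2\,\mathbb E_S\sum_aP_a^2.
$$

For satisfiable $\varphi$, the best assignment gives at least $6-2\varepsilon_0$. For unsatisfiable $\varphi$, use $g_a+P_a\le1+g_aP_a$ and (12) to obtain

$$
\|v_\varphi+E\omega\|_2^2\le2+2\,\mathbb E_S\sum_aP_a(g_a+P_a)\le4+2\varepsilon_1.
$$

Moreover, $D(0)^2\le3$, because $\sum_a(P_a-2^{-|S|})^2\le1$. The ratio thus approaches $\sqrt{6/4}$. Rounding the weights to rationals with small relative error and rescaling completes the proof. ∎

### B. A lower bound for all safe controllers

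Let $\mathcal S$ be the set of initial states from which some causal controller satisfies the constraints for all $\theta\in\Theta$ and all disturbances. The feasible set of any safe controller is contained in $\mathcal S$.

**Theorem 2.** Fix either type of parameter set, $p\ge1$, $N_p\ge2$ and $1\le\kappa<\kappa^\star$. There are instances, indexed by $n$ and of bit length polynomial in $n$, that satisfy Assumption 1 and Assumption 2 for $\kappa$ and have the following property. If membership in some sets $\mathcal D_n$ with

$$
\mathcal F_\kappa\subseteq\mathcal D_n\subseteq\mathcal S
$$

is decided by circuits of size polynomial in $n$ and the bit length of the state, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.

This covers the feasible set of every QP of polynomial bit length in which the state enters the constraints affinely, however its coefficients were computed.

*Proof. The plant:* Choose $\kappa<\bar o<\kappa'<\kappa^\star$ with $\bar o$ rational, and apply Lemma 2. Let $m$ be the number of rows of $E$. The state is $(a,s_1,\dots,s_p,o)$, where $a\in\mathbb R^m$, $s_i=(\omega_i,g_i)$ and $o\in\mathbb R$. The one-step dynamics are

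$$
a^+=0,\qquad s_1^+=(w,\,a+Ew),\qquad s_{i+1}^+=s_i,\qquad o^+=\theta^\top g_p,
$$

with disturbance $w\in\mathbb W$. The input has no effect, $\mathbb U=[-1,1]$ and $K=0$. No disturbance reaches $o$ within $p$ steps, and $o$ does not feed back. Hence the exact $p$-step predictor has the form (1) and satisfies Assumption 1.

Choose a rational $\delta>0$ of order $1/m$ with $\kappa(1+m\delta)\le\bar o$. Set $\eta=1$ and

$$
\mathcal Z=\{(\omega,g)\mid\omega\in\mathbb W,\ \|g-E\omega\|_\infty\le\delta\},\qquad
\mathcal X_0=[-\delta,\delta]^m\times\mathcal Z^p\times[-\bar o,\bar o].
$$

Let $\mathbb X$ be a box with $|o|\le\bar o$. Its other bounds are large enough to contain each translate of $\mathcal X_0$ by any $v_\varphi$ in the block $a$ or in a block $g_i$.

Since $D(0)\le1$, we have $|o^+|\le\kappa(1+m\delta)\le\bar o$ on $\mathcal X_0$ for all $\theta\in\kappa\Theta$. The other blocks also remain in their sets. Thus $\mathcal X_0$ is robustly invariant at every step, and Assumption 2 holds.

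Consider the initial state $x_\varphi$ with $a=v_\varphi$ and all other blocks zero.

*Unsatisfiable formulas:* Let $z_1$ have $g_p=v_\varphi$ and all other blocks zero. Take $V_l=0$ and

$$
\mathcal T_0=\{x_\varphi\},\qquad\mathcal T_1=z_1+\mathcal X_0,\qquad\mathcal T_l=\mathcal X_0\quad(l\ge2).
$$

During the first $p$ steps, $o=0$ and the state stays in $\mathbb X$. At time $p$ it lies in $\mathcal T_1$. From any point of $\mathcal T_1$,

$$
|o^+|\le\kappa\big(D(v_\varphi)+m\delta\big)\le\bar o,
$$

so the next state lies in $\mathcal X_0$. The plan is feasible, and $x_\varphi\in\mathcal F_\kappa$.

*Satisfiable formulas:* At time $p+1$ we have $o=\theta^\top(v_\varphi+Ew_0)$. For some $w_0\in\mathbb W$ and $\theta\in\Theta$, this equals $D(v_\varphi)>\bar o$. Hence $x_\varphi\notin\mathcal S$.

It follows that $x_\varphi\in\mathcal D_n$ exactly when $\varphi$ is unsatisfiable. The assumed circuits therefore decide 3-SAT. ∎

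**Remark 3.** The parameters in this construction are individual entries of the predictor rows for $o$, and each constraint involves at most one such row. The bound thus also holds for hyperboxes with independent entries, as in [1, Rem. 1], with the remaining entries known.

### C. Box-shaped tubes

The tube in Theorem 2 is not a box. For boxes we obtain a weaker statement about the single constraint (4).

**Proposition 3.** Let $\Theta$ be a hyperbox and $1\le\kappa<(1+\sqrt{13})/4\approx1.151$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there is a sequence of constraints (4) of polynomial bit length, with $\mathcal X_0$ a cube, for which no $\kappa$-approximation is decided by polynomial-size circuits.

*Proof.* Increasing $\kappa$ slightly, we may assume that it is rational. Put $\rho=3/\kappa-2>0$. After an affine change of coordinates, the cube has coordinates $x_{j,e}\in[0,1]$, one for each equation $j$ and each $e\in\{\pm1\}^4$ whose entries have product one.

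Write the vertices of $\Theta$ as $\theta=(\sigma,u)$, with one sign $u_j$ per equation. Let $\theta^{(j)}$ list the three variables of equation $j$ and $u_j$. Choose $c,E,y$ so that, for $k\in\{1,\kappa\}$,

$$
c^\top x+k\theta^\top(y+Ex)=\mathbb E_j\Big[k\rho b_ju_j+\sum_ex_{j,e}\big(ke^\top\theta^{(j)}-2\big)\Big].
$$

Only $y$ depends on $b$. The maximum of the inner sum over $x$ is $4k-2$ if $u_j=\chi_j(\sigma)$ and $8k-8$ otherwise. For $k=\kappa$, choosing $u_j\ne\chi_j(\sigma)$ loses $6-4\kappa=2\kappa\rho$ in this sum and gains at most $2\kappa\rho$ in the first term. Therefore

$$
f_1(y,1)\ge2+\rho\operatorname{val}(b),\qquad f_\kappa(y,1)=4\kappa-2+\kappa\rho\operatorname{val}(b).
$$

The bound on $\kappa$ gives $4\kappa-2<2+\rho$. Take a rational $t$ strictly between these numbers and $\varepsilon_0$ small. A $\kappa$-approximation then accepts $(y,1,t)$ exactly when $\varphi$ is unsatisfiable. ∎

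## V. Discussion

*Conservatism.* The triangle inequality underlying [4] bounds $f_1$ by $\|y\|+\alpha\max_xc^\top x+\alpha\max_x\|Ex\|$. This is not a $\kappa$-approximation for any fixed $\kappa$. For $\mathcal X_0=[-1,1]$, $c=\kappa$, $E=\alpha=1$ and $y=-1$, it gives $\kappa+2$, whereas $f_\kappa=\kappa$.

Keeping a subset of the vertices and enlarging $\Theta$ cannot reach $5/3$ either. Let $\mathcal X_0=[-1,1]^n$, $c=0$, $E=I$ and $y\in\{\pm1\}^n$, so that $f_1(y,1)=2n$. Given any $e^{o(n)}$ vertices, Hoeffding's inequality provides such a $y$ with $\|y+x\|_1\le n+o(n)$ at all of them. Safety then requires an enlargement by $2-o(1)$. The half-space multipliers in (8b) overcome this barrier.

*Computational complexity.* For each row and stage, (8) has $2(r+1)n_p+q_x+1$ inequalities and $n_x$ equalities. Only the parameters that occur in the row need to be counted. Condition (10) has $O\big(1+\varepsilon^{-1}\log(\delta_{\max}/\delta_{\min})\big)$ levels for $\varepsilon\le1$, which is polynomial in the bit length of the data and $1/\varepsilon$.

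The offline work still depends on $n_v$. The search for (6) ends after at most $n_v^r$ exchanges, so for fixed $r$ it is polynomial in the size of the QP that [1] solves online. Stopping it early preserves safety, provided that $\beta$ is computed from (7).

## VI. Numerical example

Consider $n_x=p=20$, one input, an axis-aligned box as tube and an entrywise hyperbox. Each row then involves at most 40 parameters. The table gives the resulting constraint counts, exploiting this sparsity in all formulations. They are computed from the formulas, and no simulation is involved.

| Formulation | Inequalities per row and stage | Factor |
|---|---|---|
| Vertex formulation [1] | $81\cdot2^{20}\approx8.5\cdot10^7$ | 1 |
| (8), $r=8$ | 761 | 2 |
| (8), $r=32$ | 2681 | 1.75 |
| (8), $r=128$ | 10361 | 1.6875 |

## VII. Conclusion

Vertex enumeration in homothetic tube MPC can be moved offline at an uncertainty factor arbitrarily close to $5/3$ for hyperboxes and $\sqrt{3/2}$ for ellipsoids. For general polytopic tubes, these constants are optimal unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. For box-shaped tubes with hyperbox parameters, the same assumption places the best factor for (4) between $1.15$ and $5/3$. Its exact value remains open.
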